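# The Optimal Competitive Ratio of On-Line ON-OFF Control with Hard Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers on-line ON-OFF control for tasks with arbitrary arrival times, service times and hard deadlines. A server costs $C_W$ to wake up, $C_B$ per unit of busy time and $C_I\le C_B$ per unit of idle time. The only assumption on the tasks is that one server could finish them on time. A controller that has postponed work may wake a backup server. When interrupted tasks may migrate between servers, we show that the best deterministic competitive ratio is exactly
$$\tfrac12\Big(3-\sigma+\sqrt{1+6\sigma+\sigma^2}\Big),\qquad \sigma=C_I/C_B,$$
which is $1+\sqrt2$ in the worst case. Two servers attain this ratio. No number of servers improves it, even for identical tasks with a common relative deadline. Without migration, the worst-case ratio was known to lie between $2.1$ and $3$. We show that it lies between $2.546$ and $(3+\sqrt5)/2\approx2.618$, and that migration strictly helps for all values of the costs.

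## 1 Introduction

Many Discrete Event Systems (DESs) save energy by sleeping while work accumulates. Radios, processors and machine tools are expensive to start, so it pays to serve their tasks in batches. Hard deadlines limit how long a batch can wait. They also make waiting risky, since a new urgent task may need the time that was reserved for the backlog. This leads to a basic question: *how much more must a controller pay when it has to meet every deadline without knowing the future?*

Miao, Xu and Jiang [1] pose this question for identical tasks with a common relative deadline. They also bound the arrival rate so that postponement is always safe. We remove both restrictions and assume only that the tasks are feasible on one server. Postponement can then cause an overload, which the controller must resolve by waking a second server. Without migration, this is the model of Chen et al. [2], for which the best known bounds on the competitive ratio are $2.1$ and $3$ [3].

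There are two main contributions. *(i)* With migration, we determine the best deterministic competitive ratio for all values of $C_W$, $C_B$ and $C_I$ (Theorem 1). It rises from $2$ to $1+\sqrt2$ as $C_I/C_B$ rises from $0$ to $1$. *(ii)* Without migration, we raise the worst-case lower bound to $2.546$ and reduce the upper bound to $(3+\sqrt5)/2$ (Theorem 2). We do not close this second gap, but our two bounds never differ by more than $(C_I/C_B)^3$.

Section 2 reviews related work, and Section 3 gives the model. Section 4 bounds the off-line cost from below. Section 5 presents the controllers, the adversaries and the theorems, and Section 6 concludes. The proofs and a table of values are in the appendix.

## 2 Related Work

Two lines of research lead to our problem. In the first, tasks are served on arrival and the controller only decides when to sleep. This is the ski rental problem, whose best ratios are $2$ for deterministic and $e/(e-1)$ for randomized controllers [4]. Augustine et al. [5] treat devices with several sleep states.

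In the second line, tasks may wait until their deadlines. Baptiste et al. [6] solve the off-line single-server problem in polynomial time. Irani et al. [7] give on-line controllers for a server that can recover from postponement by speeding up. Chen et al. [2] introduce the fixed-speed model used here, without migration, and prove bounds of $2.06$ and $4$. Liang et al. [3] improve them to $2.1$ and $3$. Bidlingmaier [8] allows migration and arbitrary demand, and shows that the problem is then equivalent, up to constant factors, to on-line machine minimization. We know of no earlier tight ratio for general instances that are feasible on one server, with or without migration.

We borrow several ideas from these papers. Waking up a fixed margin ahead of time, and sending a task to the backup when it does not fit, come from [3], which refines the anchors of [2]. Separating earlier from later arrivals during an overload, and timing an active period from its start, appear in [2]. Our adversary tracks an estimate of the work function, a standard tool for metrical task systems [9]. The new ingredients are the off-line bound of Lemma 2, the rules for starting and stopping the backup, and the adversaries.

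We also note that the deterministic ratio stated in [1], which is below $2$, does not hold on all instances. That controller sleeps after $C_W/C_I$ consecutive units of idle time. Take $C_W=C_B=C_I=1$ and $k\ge3$. Let a task of length $1/k$ and relative deadline $k/2$ arrive every $1/2$ time units. The controller then never sleeps between tasks and pays about $1/2$ per task, whereas batches of $k$ tasks cost $2/k$ per task. Chen et al. [2] also observe that such timeouts perform poorly. Corollary 1 gives a $2$-competitive controller for the model of [1].

## 3 System Model and Problem Formulation

An instance is a finite set of tasks. Task $j$ has arrival time $a_j$, deadline $d_j$ and service time $\beta_j>0$. The servers are identical and initially OFF. A server works on at most one task at a time, and a task uses at most one server at a time. Service may be interrupted. *With migration*, an interrupted task may resume on any server. *Without migration*, it must finish on the server that started it.

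**Definition 1.** An **Active Period (AP)** of a server is an interval $[s,t)$ from one of its wake-ups until it next goes to sleep.

Each AP costs $C_W>0$, plus $C_B$ per unit of busy time and $C_I$ per unit of idle time, where $0<C_I\le C_B$. A schedule has finitely many APs and service intervals, all bounded and half-open.

**Assumption 1.** One server that is always ON can meet all the deadlines.

Every subset of the tasks inherits this assumption. We use the classical fact that, under Assumption 1, the preemptive Earliest Deadline First (EDF) rule meets all deadlines on one server that is ON whenever a task is pending [10].

An on-line controller is deterministic, and its actions through time $t$ depend only on the tasks with $a_j\le t$. It must meet all deadlines on every instance that satisfies Assumption 1. Let $\widetilde J$ be its cost. As in [2, 3], let $J^*$ be the optimal off-line cost on one server.

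**Definition 2.** A controller is **$c$-competitive** if there is a constant $c_0$ such that $\widetilde J\le cJ^*+c_0$ on all instances.

Our upper bounds hold with $c_0=0$, and our lower bounds allow any $c_0$.

We choose units so that $C_W=C_I=1$, and write $\rho=C_B/C_I\ge1$. The *reduced cost* of a schedule is its number of wake-ups plus the total ON time of its servers. Its full cost is the reduced cost plus $(\rho-1)P$, where $P=\sum_j\beta_j$.

For a *margin* $u\in[0,1]$, put
$$q=1+u,\qquad c=2+u,\qquad \kappa=q(\rho-1),\qquad K=c+\kappa=1+\rho q .$$
If $\widetilde R$ and $R^*$ are the on-line and optimal reduced costs, then
$$\widetilde J-cJ^*=\widetilde R-cR^*-\kappa P. \tag{1}$$

Three margins will be needed. They are the positive solutions of
$$u_M:\ \ u=\frac1K,\qquad\quad u_L:\ \ u=\frac1K+\frac1{K^2},\qquad\quad u_U:\ \ u=\frac1{K-1}. \tag{2}$$
Each right-hand side decreases in $u$ and in $\rho$. Hence the solutions are unique, decrease in $\rho$, and satisfy $u_M<u_L<u_U$. Since $u_U(1+u_U)=1/\rho$, all three satisfy
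$$uq\le1. \tag{3}$$

## 4 Off-line Cost

In this section, we bound $R^*$ from below using only the sample path of an on-line controller. A *queue* $Q$ is a set of tasks with positive remaining service times. Let $W_Q(D)$ be its remaining work with deadline at most $D$, and write $x^+=\max(x,0)$.

**Definition 3.** The **latest starting time** and the **forced work** of $Q$ are
$$L(Q)=\min_{j\in Q}\,\{d_j-W_Q(d_j)\},\qquad F_Q(y)=\max_{D\ge y}\,\{W_Q(D)-(D-y)\},$$
with $L(\emptyset)=\infty$.

One server starting at time $t$ can finish $Q$ on time exactly when $L(Q)\ge t$. It must then do at least $F_Q(y)$ units of work by time $y$. Service never decreases $L$, and EDF service increases it at rate at least one.

A queue $Q_t$ **drains** during an interval if, on every subinterval $[s,t]$ without arrivals,
$$F_{Q_t}(y)\le\big(F_{Q_s}(y)-(t-s)\big)^+\quad\text{for all }y .$$

**Lemma 1.**

*(i) $F_Q$ is nonnegative and nondecreasing, and $F_Q(y)>0$ for $y>L(Q)$.*

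*(ii) Adding a task with deadline $d$ and length $\beta$ changes $F_Q(y)$ to $F_Q(y)+\beta$ if $y\ge d$, and to $\max\{F_Q(y),\,F_Q(d)+\beta-(d-y)\}$ if $y<d$.*

*(iii) Suppose that, throughout an interval, task $j$ is in service and the tasks with deadlines before $d_j$ form a subqueue $Q'$ with $L(Q')>L(Q)$. Then $Q$ drains during that interval. In particular, $Q$ drains under EDF.*

Now consider a run of a controller, together with a *monitored queue* $Q_t$. Each task joins this queue on arrival or never, and leaves it on completion. Write $L_t=L(Q_t)$, evaluated after the arrivals at time $t$.

**Definition 4.** A **phase sequence with margin $u$** is a finite increasing sequence of disjoint intervals $[w,e)$ during which the monitored queue drains. A phase is *warm* if the previous phase ends at $w$, and *cold* otherwise. Each phase has one of two types.

- A **quiet** phase has $L_w\le w+u$ and $e=w+1+u$. Its *credit* is $h=1$.
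- An **overloaded** phase has credit $h=e-w$. It has times $w\le t_1\le D\le t_2=e-1$ such that:
  - (a) the queue just before $t_1$, enlarged by some of the tasks arriving at $t_1$, has $F(D)>D-t_1$;
  - (b) $L_t<t+1+u$ for $D\le t<t_2$;
  - (c) $D\ge w+u$ if the phase is cold.

**Lemma 2.** *The credits of any phase sequence with margin $u\in[0,1]$ sum to at most $R^*$.*

The off-line server may do the work of a phase long before or after that phase, and may use it to fill otherwise idle time. Lemma 2 accounts for all such shifts. It allows us to analyze a controller one phase at a time.

## 5 On-line Control

Both of our controllers wake server 1 when the latest starting time is at most $u$ away. If no overload occurs, they run it for exactly $1+u$ time units, and then let it sleep unless the latest starting time is again at most $u$ away. They may therefore sleep while tasks with distant deadlines are unfinished. Server 1 is ON exactly during the phases, so a warm phase does not pay to wake it.

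### 5.1 Controller with Migration

Here the monitored queue holds all pending tasks. A task is labelled *new* when it arrives. Whenever $L_t\ge\theta_t$, all pending tasks are relabelled *old*. The threshold $\theta_t$ depends on the mode.

1. **Sleep.** Outside the phases, $\theta_t=t+u$. As soon as no phase is running and $L_t\le t+u$, a phase starts in single mode at $w=t$.
2. **Single.** Server 1 serves the new tasks by EDF. If there are none, it serves the old tasks by EDF. The threshold is $\max(t,w+u)$ in a cold phase and $t$ in a warm phase. Dual mode starts at the first time $t_1<w+1+u$ with $\theta_{t_1}=t_1$ and $L_{t_1}<t_1$. If there is no such time, the phase ends at $w+1+u$.
3. **Dual.** Server 2 wakes up and serves the old tasks by EDF. Server 1 serves the new tasks by EDF, and $\theta_t=t$. Hold mode starts at the first time $t_2$ with $L_{t_2}\ge t_2+1$.
4. **Hold.** Server 2 goes to sleep, and $\theta_t=t_2+1$. Server 1 selects tasks as in single mode. The phase ends at $t_2+1$.

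The priority given to new tasks lets the backup stay OFF during the first $u$ time units of a cold phase, even when an overload is already certain. By Lemma 1(iii), this departure from EDF does not slow the decrease of forced work.

**Lemma 3.** *With $u=u_M$, this controller meets all deadlines and satisfies $\widetilde J\le(2+u_M)J^*$.*

The equation for $u_M$ has a simple meaning. A quiet phase has reduced cost at most $2+u$ and credit $1$. An overload in a cold phase adds a wake-up, but it also adds at least $u$ units of credit and requires at least $u$ units of work. In (1), these are worth $cu+\kappa u=Ku$, which pays for the wake-up when $Ku=1$.

### 5.2 Controller without Migration

Here the monitored queue $Q$ is the queue of server 1. Each server serves its own queue by EDF while it is ON.

1. **Starting a phase.** A phase starts at $w=t$ as soon as none is running and $Q$, together with the tasks arriving at $t$, has latest starting time at most $t+u$.
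2. **Assigning a task.** Arrivals are examined one at a time. A task $j$ arriving at time $t$ joins $Q$ if $L(Q\cup\{j\})\ge t$. Otherwise it is *diverted* to server 2, and we record a *witness*: a deadline $D$ with $W_{Q\cup\{j\}}(D)>D-t$.
3. **Running the backup.** A diversion wakes server 2 if it is OFF. It goes to sleep at the first time $t$ that is at least every recorded witness and satisfies $L_t\ge t+1+u$.
4. **Ending a phase.** If no task is diverted in $[w,w+1+u)$, the phase ends at $w+1+u$. Otherwise it ends once server 2 has gone to sleep and stayed OFF for one time unit.

**Lemma 4.** *With $u=u_U$, this controller meets all deadlines without migration and satisfies $\widetilde J\le(2+u_U)J^*$.*

### 5.3 Lower Bounds

The controller may now use any number of servers. The adversary fixes a small $\varepsilon>0$ and releases tasks in rounds.

**Definition 5.** A round starting at time $r$ has **shape** $(\tau,p,\ell)$, where $\tau\ge0$ and $\tau+p\le\ell$, if one server can serve all its tasks on time within any given interval of length $p$ contained in $[r+\tau,\,r+\ell]$.

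After the last release of a round, let the controller run without further arrivals. Let $f$ be the later of $r+\tau+p$ and the time at which it finishes the tasks. Let $s$ be the first time from $f$ onward at which all servers are OFF. The next round starts at a time $r'\in(s,s+\varepsilon]$ before any server wakes up again. The length of the round is $T=r'-r$. Since $T\ge\tau+p$, the whole instance satisfies Assumption 1.

The adversary maintains two numbers, initially $E=0$ and $V=1$. They are upper bounds on the off-line reduced cost of the past rounds, where $V$ also requires the server to be ON when the next round starts. With $\delta=V-E$ and $\bar\tau=\min(\tau,1-\delta)$, they are updated by
$$\bar E=V+\bar\tau+p,\qquad V'=\min\{V+T,\ E+1+p+(T-\ell)^+,\ \bar E+1\},\qquad E'=\min\{\bar E,V'\}. \tag{4}$$
Thus $0\le\delta\le1$ always holds.

**Lemma 5.** *Let $uq\le1$. Suppose that, for arbitrarily small $\varepsilon$, the adversary can play any number of rounds, each with $\ell\ge u\delta$ and with on-line reduced cost at least*
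$$1+T+q\bar\tau+Kp-(K+3)\varepsilon. \tag{5}$$
*Then the controller is not $c'$-competitive for any $c'<2+u$.*

Our first adversary offers one short task. If the controller postpones it, a burst of tasks fills the rest of its window.

**Lemma 6.** *No controller has a competitive ratio below $2+u_M$. This holds with migration, and even on instances in which all tasks have the same length and the same relative deadline.*

Our second adversary waits until the short task has started, and then offers a longer one. The controller must either wake a second server at once, or later keep a second server ON while the longer task runs.

**Lemma 7.** *No controller without migration has a competitive ratio below $2+u_L$.*

### 5.4 Competitive Ratios

Let $\sigma=C_I/C_B$. Lemmas 3 and 6, together with (2), give our main result.

**Theorem 1.** *With migration and any number of servers greater than one, the best deterministic competitive ratio is*
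$$c^*=2+u_M=\frac{3-\sigma+\sqrt{1+6\sigma+\sigma^2}}{2}.$$
*Its maximum is $1+\sqrt2$, reached when $C_I=C_B$.*

Lemmas 4 and 7 give the corresponding result for the model of [2, 3].

**Theorem 2.** *Without migration and with any number of servers greater than one, the best deterministic competitive ratio $c^*_{\rm nm}$ satisfies*
$$c^*<2+u_L\le c^*_{\rm nm}\le2+u_U=\frac{3+\sqrt{1+4\sigma}}2 .$$
*In particular, its worst case over all costs lies between $2.546$ and $(3+\sqrt5)/2$.*

These bounds are close. With $K$ evaluated at $u_L$,
$$u_U\le\frac1{K-1}=u_L+\frac1{K^2(K-1)}\le u_L+\sigma^3 .$$
Table 1 lists some values. Finally, we return to the homogeneous model, where no backup is needed.

**Corollary 1.** *Suppose, as in [1], that all tasks have length $\beta$ and relative deadline $d$, and that at most $\lfloor d/\beta\rfloor$ tasks arrive in any interval of length $d$. Then the controller of Section 5.2 with $u=0$ uses one server and satisfies $\widetilde J\le2J^*$.*

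## 6 Conclusions

We have studied on-line ON-OFF control with hard deadlines, assuming only that the tasks are feasible on one server. With migration, a controller with one backup and one explicitly given margin has the best possible deterministic competitive ratio, for all values of the costs. Without migration, the best ratio is strictly larger, and its worst case is now confined to an interval of length less than $0.072$. Its exact value remains open, as does the best ratio of randomized controllers in either model.

## APPENDIX

**Proof of Lemma 1:** (i) We can write $F_Q(y)=\max_D\{W_Q(D)-(D-y)^+\}$, which is nonnegative and nondecreasing in $y$. Let $D^*$ be a deadline attaining $L(Q)$. Its term equals $\min\{W_Q(D^*),\,y-L(Q)\}$, which is positive for $y>L(Q)$.

(ii) The new task adds $\beta$ to exactly those terms in Definition 3 that have $D\ge d$. For $y<d$, the largest of these terms was $F_Q(d)-(d-y)$.

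(iii) Since $L(Q')>L(Q)$, we have $D^*\ge d_j$. Consider a term of $F_Q(y)$ with $y\le D<d_j$. If $W_Q(D)=0$, it is at most $0$. Otherwise it is at most $y-L(Q')$, which is less than the term $y-L(Q)$ of $D^*$. Hence
$$F_Q(y)=\Big(\max_{D\ge\max(y,d_j)}\{W_Q(D)-(D-y)\}\Big)^+ .$$
Each of these terms falls at rate at least one while $j$ is served. Under EDF, $Q'$ is empty, so the hypothesis holds. ∎

**Proof of Lemma 2:** Fix an optimal off-line schedule with $n^*$ APs and total ON time $X^*$, so that $R^*=n^*+X^*$. Let $O[s,t]$ be its ON time in $[s,t]$.

*Step 1: Comparing the two queues.* Let $F_t$ and $F_t^*$ be the forced work of the monitored queue and of the off-line queue, just before the arrivals at time $t$. Define
$$\Gamma_t(y)=\sup_{y'\ge y}\,\{F_t(y')-F^*_t(y')\},$$
which is nonincreasing in $y$. By Lemma 1(ii), adding a task to both queues does not increase this supremum. Neither does adding it only to the off-line queue.

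Between arrivals, $F_t$ does not increase, and $F_t^*$ falls by at most the off-line ON time. Therefore, for $s\le t$,
$$\Gamma_t(y)\le\Gamma_s(y)+O[s,t]. \tag{6}$$
If $[s,t)$ lies in a phase, draining gives
$$\Gamma_t(y)\le\big(\Gamma_s(y)+O[s,t]-(t-s)\big)^+ . \tag{7}$$
This is immediate between arrivals, and the bounds for consecutive subintervals combine because $O[s,t]\le t-s$. Moreover, **the positive part in (7) can be dropped if the monitored queue has $F(y)>0$ throughout $[s,t)$**. In that case $F(y')$ falls at rate at least one between arrivals, for every $y'\ge y$.

The off-line schedule meets all deadlines. Its pending work with deadline at most $D$, including arrivals at $t$, is thus at most $O[t,D]\le O[t,y]+D-y$ for $t\le y\le D$. Consequently,
$$F(y)\le\Gamma_t(y)+O[t,y]\qquad(y\ge t), \tag{8}$$
where $F$ is the forced work of the monitored queue just before $t$, enlarged by any subset of the tasks arriving at $t$.

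*Step 2: Carrying a balance between phases.* Let the phases be $[w_i,e_i)$ for $i=1,\dots,n$, with lengths $T_i$ and credits $h_i$. Put $e_0=-\infty$ and $g_0=0$, and define
$$\alpha_i=g_{i-1}+O[e_{i-1},w_i],\qquad \omega_i=\alpha_i+O[w_i,e_i],$$
$$g_i=\begin{cases}\omega_i-T_i,&\text{if }\omega_i\ge T_i,\\ 0,&\text{if }\omega_i<T_i\text{ and phase }i\text{ is quiet},\\ \min(0,\ \omega_i-T_i+1),&\text{if }\omega_i<T_i\text{ and phase }i\text{ is overloaded}.\end{cases}$$
We prove by induction that
$$\Gamma_{e_i}(e_i+u)\le g_i,\qquad \Gamma_{e_i}(e_i)\le g_i^+ . \tag{9}$$
Both queues are initially empty, which is the case $i=0$.

Consider phase $i$ and drop its index. By (6) and the induction hypothesis, $\Gamma_w(w+u)\le\alpha$. Since $e\ge w+1\ge w+u$, inequality (7) gives
$$\Gamma_e(e+u)\le\Gamma_e(e)\le(\omega-T)^+=g^+ .$$
This proves (9) for a quiet phase. For an overloaded phase, it remains to show that $\Gamma_e(e+u)\le\omega-T+1$.

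In an overloaded phase, $\Gamma_w(D)\le\alpha^+$. For a cold phase, this follows from (c). For a warm phase, it follows from the second part of (9), because $\alpha=g_{i-1}$. By (a), (7) and (8),
$$D-t_1<\big(\alpha^++O[w,t_1]-(t_1-w)\big)^++O[t_1,D].$$
Since $O[t_1,D]\le D-t_1$, the expression in parentheses is positive. It follows that
$$\alpha>0\qquad\text{and}\qquad \alpha+O[w,D]-(D-w)>0. \tag{10}$$
Now (7) gives $\Gamma_D(e+u)\le\alpha+O[w,D]-(D-w)$. On $[D,t_2)$, condition (b) gives $L_t<e+u$, so $F(e+u)>0$ and (7) applies without the positive part. Using (6) on $[t_2,e]$, we obtain
$$\Gamma_e(e+u)\le\omega-(t_2-w)=\omega-T+1.$$
This completes the induction.

*Step 3: Charging to ON time.* Put $k_i=\omega_i-g_i$. By (8) and (9), $0\le g_n+O[e_n,e_n+u]$. Hence
$$\sum_i k_i=O[e_0,e_n]-g_n\le X^* .$$
We claim that $k_i\ge h_i-1$. If $\omega\ge T$, then $k=T\ge h$. If $\omega<T$ and the phase is overloaded, then $k\ge T-1=h-1$.

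If $\omega<T$ and the phase is quiet, Lemma 1(i) and (8) give
$$\alpha+O[w,y]>0\qquad\text{for all }y>w+u. \tag{11}$$
Letting $y$ decrease to $w+u$, we get
$$k=\omega\ge O[w+u,e]\ge0=h-1. \tag{12}$$

*Step 4: Charging to wake-ups.* Call phase $i$ *deficient* if $k_i<h_i$. A deficient phase has $\omega_i<T_i$, and so $g_i\le0$. Let $i$ be deficient, and let $j$ be the preceding deficient index, or $0$ if there is none. The recursion for $g$ shows that
$$O[e_j,w_i]=0\quad\text{implies}\quad\alpha_i\le0. \tag{13}$$
We show that an off-line AP ends in $(e_j,e_i)$.

*Case 1:* Phase $i$ is overloaded. By (10) and (13), $O[e_j,w_i]>0$. Also, $O[w_i,e_i]=\omega_i-\alpha_i<T_i$. So the off-line server is ON at some time in $(e_j,w_i)$ and OFF at some time in $(w_i,e_i)$.

*Case 2:* Phase $i$ is quiet. By (12), $O[w_i+u,e_i]<1$. So the off-line server is OFF at some time $y\in(w_i+u,e_i)$. By (11) and (13), $O[e_j,y]>0$.

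The intervals $(e_j,e_i)$ are disjoint, so at most $n^*$ phases are deficient. Therefore $\sum_ih_i\le\sum_ik_i+n^*\le R^*$. ∎

**Proof of Lemma 3:** *Step 1: Deadlines.* We claim that the old tasks always have latest starting time at least $\theta_t\ge t$. Relabelling preserves this by definition. We check the modes in turn.

- In sleep mode, all tasks are old and $L_t>t+u$. So a cold phase begins with the latest starting time of its old tasks at least $w+u$.
- While the threshold is constant, service preserves the claim. This covers the first $u$ time units of a cold phase. It also covers hold mode, which begins with a relabelling.
- In the rest of single mode, $L_t\ge t=\theta_t$.
- In dual mode, server 2 serves the old tasks by EDF, which preserves the claim.

The claim also holds when dual mode or a warm phase begins, since the threshold then equals the current time. Thus no old task misses its deadline.

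Since the most recent relabelling, server 1 has served the new tasks by EDF whenever one was pending. They form a subset of the instance, so none of them misses its deadline either.

*Step 2: Phases.* In dual mode, or when there are no new tasks, a pending task with the earliest deadline is in service. At any other time in a phase, let $j$ be the new task in service. All tasks with earlier deadlines are old, so they form a subqueue with $L(Q')\ge\theta_t>L_t$. By Lemma 1(iii), the queue drains in every phase.

A phase without dual mode is quiet. A phase with dual mode is overloaded, with $D=t_1$. Indeed, (a) follows from $L_{t_1}<t_1$ and Lemma 1(i), while (b) and (c) follow from the rules.

*Step 3: Costs.* Let $R_i$ be the reduced cost of phase $i$, and let $P_i$ be the work done in it. By (1) and Lemma 2, it suffices to prove
$$R_i\le ch_i+\kappa P_i. \tag{14}$$
A quiet phase has $R_i\le2+u=c$.

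For an overloaded phase, let $\chi=1$ if it is cold and $\chi=0$ if it is warm. Its length is $T=(t_1-w)+(t_2-t_1)+1$, and $R_i=\chi+1+T+(t_2-t_1)$. Hence
$$cT+\kappa P_i-R_i\ \ge\ q(t_1-w)+\kappa P_i+u-\chi .$$
This is nonnegative for a warm phase.

In a cold phase, $t_1-w\ge u$. The queue is never empty in $[w,t_1)$. Otherwise $\Gamma\le0$ at some time in that interval, and (7) and (8) would give $F_{Q_{t_1}}(t_1)\le0$, contrary to (a). So $P_i\ge u$, and the right-hand side is at least $(q+\kappa+1)u-1=Ku-1=0$. ∎

**Proof of Lemma 4:** *Step 1: Deadlines.* Rules 1 and 2 and EDF service maintain $L_t\ge t$, so server 1 meets its deadlines. For the same reason, the witness of a diverted task $j$ is at least $d_j$. Server 2 is therefore ON throughout $[a_j,d_j)$. It runs EDF on a subset of the instance, so it also meets its deadlines.

*Step 2: Phases.* Diversions occur only within phases, and $Q$ drains in each phase by Lemma 1(iii). A phase without a diversion is quiet.

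For the other phases, we use the following observation.

(∗) *If at some moment of a phase all tasks in $Q$ have deadlines greater than $y$, then every later witness in that phase is greater than $y$.*

Suppose instead that a task $j$ is later diverted at time $t$ with witness $D\le y$. The tasks with deadlines at most $D$ that joined $Q$ after that moment have been served by EDF, with priority over the rest of $Q$. Together with $j$, they form a subset of the instance, so EDF would finish them all on time. This contradicts $W_{Q\cup\{j\}}(D)>D-t$.

Now let $D$ be the largest witness of the phase, and let $t_1$ be the time it was recorded. Condition (a) holds because $F(D)\ge W(D)>D-t_1$. No diversion in the phase occurs at or after $D$, since a witness exceeds the time of its diversion. So server 2 last goes to sleep at the first time $t_2\ge D$ with $L_{t_2}\ge t_2+1+u$, and $e=t_2+1$. This gives (b).

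In a cold phase, the tasks in $Q$ before the arrivals at $w$ have deadlines greater than $w+u$. So (∗) shows that every witness exceeds $w+u$, which gives (c).

*Step 3: Costs.* Again it suffices to prove (14), which is clear for quiet phases. Consider an overloaded phase of length $T$ in which server 2 has $m\ge1$ APs. Define $\chi$ as before, and put $x=D-w\le T-1$.

If server 2 goes to sleep at time $s$, then $L_s\ge s+q$. By (∗), all later witnesses exceed $s+q$. Each AP of server 2 lasts at least until its witnesses, so
$$x\ge\chi u+(m-1)q .$$
By (∗), $Q$ is never empty in $[w,t_1)$. Moreover, more than $D-t_1$ units of work are done in $[t_1,D]$. Hence $P_i\ge x$.

Server 2 is OFF in the last time unit of the phase, so $R_i\le\chi+m+2(T-1)+1$. Therefore
$$cT+\kappa P_i-R_i\ \ge\ (u+\kappa)x+q-\chi-m .$$
From $(K-1)u=1$ we get $(u+\kappa)u=1-u$. By (3), $(u+\kappa)q=(1-u^2)/u\ge1$. So the right-hand side is at least
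$$\chi(1-u)+(m-1)+q-\chi-m=u(1-\chi)\ge0 .\qquad∎$$

**Proof of Lemma 5:** We first check that (4) preserves the meaning of $E$ and $V$.

To serve the round as early as its shape allows, the off-line server can stay ON from time $r$, for a total of at most $V+\tau+p$. It can also wake up afresh, for a total of at most $E+1+p$. The smaller of these is $\bar E$.

To be ON at $r'$, it has three options. It can stay ON throughout the round. It can wake up at $r+\min(T,\ell)-p\ge r+\tau$ and stay ON from then on. Or it can follow the schedule for $\bar E$ and wake up at $r'$. These give the three terms of $V'$.

Define the potential
$$\Psi=\min\{V+qE,\ cV-1\}=cV-\max\{q\delta,1\}.$$
We claim that each round satisfies
$$\Psi'-\Psi\le1+T+q\bar\tau+cp. \tag{15}$$

*Case 1:* $q\delta\le1$. Then $\Psi=cV-1$ and $\Psi'\le V'+qE'\le V+T+q(V+\bar\tau+p)$, which gives (15).

*Case 2:* $q\delta>1$ and $T\ge\ell$. Then $\Psi=V+qE$, and
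$$\Psi'-\Psi\le(1-\delta+p+T-\ell)+q(\delta+\bar\tau+p)=1+T+q\bar\tau+cp+(u\delta-\ell).$$
The last term is at most $0$.

*Case 3:* $q\delta>1$ and $T<\ell$. Then $\Psi=cE+\delta$ and $\Psi'\le cV'-1\le c(E+1+p)-1$. Since $\delta>1/q\ge u$, we get $\Psi'-\Psi\le q-\delta+cp\le1+cp$.

By (5) and (15), the on-line reduced cost of a round is at least $\Psi'-\Psi+\kappa p-(K+3)\varepsilon$. A round contains at most $p$ units of work. Initially $\Psi=1$, and after $n$ rounds $\Psi\ge cE-1\ge cR^*-1$. Summing and using (1) gives
$$\widetilde J\ge cJ^*-2-(K+3)n\varepsilon .$$
Each round contains a wake-up, so $\widetilde J\ge n$. Hence $cJ^*\le(1+(K+3)\varepsilon)\widetilde J+2$.

Suppose that $\widetilde J\le c'J^*+c_0$ with $c'<c$. Choose $\varepsilon$ with $c'(1+(K+3)\varepsilon)<c$. Then $\widetilde J$ is bounded independently of $n$, a contradiction. ∎

**Proof of Lemma 6:** Let $u=u_M$ and $\varepsilon=u/M$ for a large integer $M$. Every task has length $\varepsilon$ and relative deadline $u$. A round begins with one task at time $r$.

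*Case 1:* A server wakes up before $r+\varepsilon$. The adversary releases nothing more, and the shape is $(0,\varepsilon,u)$. Consider any interval between this wake-up and $s$ in which all servers are OFF. It lies within the window of the task, so it is shorter than $1$, and it is followed by another wake-up. It therefore costs at least as much as staying ON. So the reduced cost is at least $1+s-(r+\varepsilon)\ge1+T-2\varepsilon$, which implies (5).

*Case 2:* No server wakes up before $r+\varepsilon$. The adversary releases $M$ more tasks at $r+\varepsilon$, and the shape is $(0,u+\varepsilon,u+\varepsilon)$. The controller must do $u+\varepsilon$ units of work in the $u$ time units before $f=r+u+\varepsilon$. It therefore wakes at least two servers. Its reduced cost is at least $2+(u+\varepsilon)+(s-f)\ge2+T-\varepsilon$. Since $Ku=1$, this implies (5).

In both cases $\ell\ge u\delta$, so Lemma 5 applies. ∎

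**Proof of Lemma 7:** Let $u=u_L$, so that $Ku=1+1/K$, and let $\varepsilon\le1-u$. In each round, put $\ell=u\delta+\varepsilon\le1$ and $D=r+\ell$.

*Step 1: The probe.* At time $r$, release a *probe* task with length $\varepsilon$ and deadline $D$. Suppose that, without further arrivals, the controller starts it at time $v$ on server $A$.

If $v<r+\varepsilon$, release nothing more. The shape is $(0,\varepsilon,\ell)$, and (5) follows as in Case 1 of Lemma 6.

Otherwise $r+\varepsilon\le v\le D-\varepsilon$. Put
$$t_0=v+\frac\varepsilon2,\qquad \tau=t_0-\varepsilon-r,\qquad m=D-t_0=u\delta-\tau,\qquad z=\tau+q\bar\tau,\qquad x=\frac{1-z}K .$$
Both $\tau$ and $m$ are positive. At time $t_0$, the probe still needs at least $\varepsilon/2$ units of service on $A$.

By (3), $uq\bar\tau\le\bar\tau\le u(1-\delta)+(1-u)\tau$, which rearranges to $m+uz\le u$. Hence $z<1$ and $x>0$. Multiplying by $K$ and using $Ku=1+1/K$ gives
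$$z+Km\le1+x. \tag{16}$$
In this notation, the required bound (5) is
$$1+T-\tau+z+Kp-(K+3)\varepsilon. \tag{17}$$

*Step 2: The block.* At time $t_0$, release a *block* task with length $b=\min(x,m)$ and deadline $D$. The instance remains feasible, since an off-line server can serve the probe in $[t_0-\varepsilon,t_0)$. Suppose that, without further arrivals, the controller starts the block at time $v'$ on server $S$.

*Case 1:* $S\ne A$ and $v'<t_0+\varepsilon/2$. Release nothing more. The shape is $(\tau,b+\varepsilon,\ell)$. Since $z+Kb\le1$, the bound (17) follows if the reduced cost is at least
$$2+T-\tau-3\varepsilon. \tag{18}$$

*Case 2:* $S=A$ or $v'\ge t_0+\varepsilon/2$. Then $S$ can spend at most $m-b-\varepsilon/2$ time in $[v',D)$ on tasks other than the probe and the block. In particular $b<m$, so $b=x$.

Divide $[v',D)$ into equal cells of length $\eta<\min(\varepsilon/4,\,x/2)$. A *tick* is a task of length $\eta$ whose window is one cell. At the start of each cell except the first, release a tick if both of the following hold:

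- no server other than $S$ is ON immediately before the cell;
- fewer than three wake-ups have occurred in the round.

We check feasibility by induction on the releases. The instance before a release is feasible, so the controller must meet its deadlines. Thus the earlier ticks served by $S$ have total length at most $m-b-\varepsilon/2$. Each earlier tick served elsewhere required a wake-up in addition to that of $S$, so there is at most one such tick. Including the new tick, the total length is at most $m-b-\varepsilon/2+2\eta\le m-b$.

An off-line server can therefore serve the probe in $[t_0-\varepsilon,t_0)$, each tick in its cell, and the block in the rest of $[t_0,D)$. The shape is $(\tau,m+\varepsilon,\ell)$, and $f=D$. By (16), the bound (17) follows if the reduced cost is at least
$$2+T-\tau+x-3\varepsilon. \tag{19}$$

*Step 3: The cost of the round.* In both cases $f\le D$. If the round has at least three wake-ups, its reduced cost is at least
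$$3+b+(s-D)^+\ \ge\ 3+b+T-\ell-\varepsilon\ \ge\ 2+T+b-\varepsilon .$$
This gives (18) in Case 1 and (19) in Case 2. So assume that the round has at most two APs, and note that $s-v\ge T-\tau-3\varepsilon/2$.

In Case 1, there is one AP on $A$ and one on $S$. The first contains $[v,\,t_0+\varepsilon/2)$, so both contain $v'$. Here $f$ is a completion time, because $r+\tau+p=t_0+b$ and the block cannot finish earlier. The union of the two APs therefore contains $[v,s)$. The reduced cost is at least $2+s-v$, which gives (18).

In Case 2, $S$ serves the block for at least $x-\eta>0$ time after the first cell. Consider any cell after the first in which it does so. If a tick was released in that cell, another server served it throughout the cell. If not, another server was ON immediately before the cell.

Hence there is exactly one AP on $S$ and one on another server. The latter covers all of these cells except at most one, so the two APs overlap for at least $x-2\eta>0$ time.

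Their union is thus an interval containing $v$. It extends at least to $D-\eta$, by the release rule for the last cell, and it extends to $s$ if $s>D$. So the reduced cost is at least
$$2+(s-\eta-v)+(x-2\eta),$$
which gives (19).

Every round satisfies (5) and $\ell\ge u\delta$, so Lemma 5 applies. ∎

**Proof of Corollary 1:** A task arriving at time $t$ has the latest deadline so far, namely $t+d$. All pending tasks arrived in $(t-d,t]$, so their total work, including the new task, is at most $d$. The work due at earlier deadlines is unchanged. Hence no task is diverted, and every phase is quiet with reduced cost at most $2$. Lemma 2 gives $\widetilde R\le2R^*$, and (1) gives $\widetilde J\le2J^*$. ∎

**Table 1.** Competitive ratios, rounded to three decimals.

| $C_B/C_I$ | With migration (exact) | Without migration (lower bound) | Without migration (upper bound) |
|---|---|---|---|
| 1 | 2.414 | 2.547 | 2.618 |
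| 2 | 2.281 | 2.345 | 2.366 |
| 5 | 2.148 | 2.168 | 2.171 |
| 10 | 2.084 | 2.091 | 2.092 |
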